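# A Rearrangement Proof of the Wasserstein Geodesic Generator Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Interpolating between observed domains calls for a path of conditional distributions. The main theorem of Kim et al. (2023) states that latent interpolation along an optimal transport map gives a constant-speed Wasserstein geodesic. We prove it for every $p\in[1,\infty)$ by composing the transport map with one measure-preserving rearrangement. The only tools are Minkowski's inequality and inverse transform sampling. The same construction proves their autoencoder representation of the conditional transport cost. We also show that their barycenter error bound fails with the stated constant $1/2$, and we prove it with the best possible constant, $1$.

## 1. Introduction

A conditional generator turns a latent code and a domain label into a sample. When the label lies between two observed labels, one would like the generated distribution to lie between the two observed distributions. Kim et al. (2023) achieve this with the *Wasserstein geodesic generator*, which encodes a sample and its optimally transported copy, interpolates the codes, and decodes the result. The theorem in their Section 4.2 says that the resulting distributions form a constant-speed geodesic. It gives the method its name, and we take it as the main theorem.

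Its proof, like the textbook proofs for displacement interpolation, passes through the space of probability measures. Two substantial results enter there. One says that a map which is optimal among *maps* is also optimal among *couplings*. The other is the triangle inequality for the Wasserstein distance, which is obtained by gluing couplings.

We use neither. Any coupling of two intermediate distributions can be imitated, to arbitrary accuracy, by rearranging the source data. Composing the transport map with that rearrangement gives another admissible map, so the optimality hypothesis applies directly.

This paper makes three contributions.

- We prove the geodesic theorem at full strength from its literal hypotheses, using no theorem of optimal transport (Theorem 3).
- With the same elementary lemma, we prove the tractable upper bound and give an explicit, nearly optimal encoder (Theorem 2).
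- We correct the constant in the barycenter bound and show that the corrected constant is sharp (Theorem 4 and Proposition 5).

Section 2 discusses earlier work. Section 3 states the lemma and the tractable bound. Section 4 treats geodesics and barycenters, and Section 5 gives the counterexample. Appendix A contains the proofs. The proof of the main theorem consists of A.1 and A.2.2 alone.

## 2. Related Works

### 2.1 Wasserstein Geodesics

Displacement interpolation is due to McCann (1997). The simplest proof of its geodesic property that we know bounds each distance from above by a coupling, and then forces equality with the Wasserstein triangle inequality (Ambrosio et al., 2005, Theorem 7.2.2; Santambrogio, 2015). Kim et al. (2023) follow this route after proving an isometry lemma for their encoder.

That argument starts from an optimal coupling. To start from an optimal map, one also needs the equality of the Monge and Kantorovich values (Ambrosio, 2003; Pratelli, 2007). Clement and Desch (2008) give an elementary proof of the triangle inequality. Peyré (2025, Proposition 2.30) works directly with maps, but states the result for the directed Monge distance. Our argument starts from optimality among maps and bounds the cost of every coupling.

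### 2.2 Approximation of Couplings

The device in Lemma 1 is not new. It is a pulled-back form of the block approximation of Carlier et al. (2017). Realizing cell masses by a map is the idea behind the equality of values just mentioned. It also underlies the approximation of couplings by measure-preserving maps (Brenier and Gangbo, 2003; Cavagnari et al., 2023, Section 3), familiar from P.-L. Lions's lifting of measures to random variables. Our contribution is to apply the device once, at the two intermediate times, where it replaces both the equality of values and the gluing step.

### 2.3 Autoencoders and Barycenters

The unconditional autoencoder identity is due to Bousquet et al. (2017) and Tolstikhin et al. (2018). Lee et al. (2024) study deterministic encoders for injective decoders. Chemseddine et al. (2025, Section 3) show that, in Euclidean spaces, the inequality in Theorem 2 is an equality.

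Wasserstein barycenters were introduced by Agueh and Carlier (2011). Averages of transports from a reference measure are studied by Mérigot et al. (2020) and von Lindheim (2022). The two variance bounds in our proof of Theorem 4 already appear in Kim et al. (2023). We reprove them and supply the missing estimate of their difference.

## 3. Theoretical Results on Couplings of Conditional Distributions

### 3.1 Basic Notations

As in the source paper, the data space $(\mathcal X,d)$ is compact. The latent space $\mathcal Z$ and label space $\mathcal C$ are Borel subsets of Euclidean spaces. All maps and families of measures are Borel, and $p\in[1,\infty)$. Write
$$\mu_c=\mathbb P_{X|C}(\cdot|c),\qquad \nu_c=\mathbb P_{Z|C}(\cdot|c),\qquad \mathbb P_c=\mu_c\otimes\delta_c .$$
The image of $\mu$ under $f$ is $f_\#\mu$, the set of couplings is $\Pi(\mu,\nu)$, and
$$W_p(\mu,\nu;d)=\inf_{\pi\in\Pi(\mu,\nu)}\|d\|_{L^p(\pi)}.$$

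By *inverse transform sampling* we mean two facts. If a real random variable $h$ has a continuous distribution function $H$, then $H(h)$ is uniform on $[0,1]$. Every Borel probability measure on $\mathcal X$ is the image of that uniform distribution under a Borel map (Kallenberg, 2002, Lemma 3.22).

### 3.2 Imitating a Coupling on Cells

**Lemma 1.** *Let $f$ and $g$ be measurable maps from probability spaces $(\Omega,\mu)$ and $(\Omega',\nu)$ to a separable metric space $(E,d)$, and let $\pi\in\Pi(f_\#\mu,g_\#\nu)$. Partition $E$ into countably many nonempty Borel cells $E_i$ of diameter at most $\varepsilon$. Put*
$$A_i=f^{-1}(E_i),\qquad B_j=g^{-1}(E_j),\qquad \sigma_i=\sum_{j:\,\nu(B_j)>0}\pi(E_i\times E_j)\,\nu(\cdot\,|B_j).$$
*Then $\sigma_i$ has mass $\mu(A_i)$, and $\sum_i\sigma_i=\nu$. Any random pair $(\xi,\eta)$ with $\Pr(\xi\in A_i,\ \eta\in\cdot\,)=\sigma_i$ for all $i$ satisfies*
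$$\big(\mathbb E\,d^p(f(\xi),g(\eta))\big)^{1/p}\le\|d\|_{L^p(\pi)}+2\varepsilon .$$

In words, copying the cell masses of a coupling raises its $L^p$ cost by at most $2\varepsilon$. We condition only on events of positive probability.

### 3.3 The Tractable Upper Bound

Let $\mathrm{Gen}:\mathcal Z\times\mathcal C\to\mathcal X$ be any generator, and put $G_c=\mathrm{Gen}(\cdot,c)$. Let $\mathcal Q$ be the set of kernels $\mathbb Q(dz|x,c)$ such that $\int\mathbb Q(\cdot|x,c)\,d\mu_c(x)=\nu_c$ for $\mathbb P_C$-almost every $c$. The next statement contains both theorems of Section 3.3 of Kim et al. (2023).

**Theorem 2.** *With $(\pi_c)$ ranging over the families $\pi_c\in\Pi(\mu_c,(G_c)_\#\nu_c)$,*
$$
\begin{aligned}
\int W_p^p(\mu_c,(G_c)_\#\nu_c;d)\,d\mathbb P_C(c)
&\le\inf_{(\pi_c)}\iint d^p\,d\pi_c\,d\mathbb P_C(c)\\
&=\inf_{\mathbb Q\in\mathcal Q}\iint d^p(x,G_c(z))\,\mathbb Q(dz|x,c)\,d\mathbb P_{(X,C)}(x,c).
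\end{aligned}
$$
*The inequality also holds with any $\mathbb P_{Y|C}(\cdot|c)$ in place of $(G_c)_\#\nu_c$.*

The mixtures $\int\pi_c\,d\mathbb P_C(c)$ are exactly their conditional sub-couplings, so the middle term is their upper bound.

## 4. Proposed Proof

### 4.1 Motivation

The hypothesis of the main theorem compares the transport map with other maps, whereas the conclusion concerns all couplings. A complete proof must bridge this difference, as the following example shows.

**Example 1.** Take $p=2$, labels $0$ and $1$, and the identity encoder and generator on $[0,1]$. Let $\mu_0=\frac13\delta_0+\frac23\delta_1$ and $\mu_1=\frac23\delta_0+\frac13\delta_1$. The only transport map exchanges the two atoms, so it is optimal among maps. The midpoint of its interpolation, including the label, is $\delta_{(1/2,1/2)}$. Its squared distance from $\mathbb P_0$ is $1/2$, while a geodesic would give $\frac14W_2^2(\mathbb P_0,\mathbb P_1)=1/3$.

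With an absolutely continuous code there are many competitors. If $R$ preserves the source distribution, then $T\circ R$ is admissible whenever $T$ is. Lemma 1 tells us which $R$ to use.

### 4.2 Generating Wasserstein Geodesics

Consider an encoder $\mathrm{Enc}:\mathcal X\times\mathcal C\to\mathcal Z$ and a transport map $T:\mathcal X\times\mathcal C^2\to\mathcal X$. Define
$$\Phi(x,c)=(\mathrm{Enc}(x,c),c),\qquad d_{\mathrm{Enc}}(u,v)=\|\Phi(u)-\Phi(v)\|.$$
From now on, Wasserstein distances on $\mathcal X\times\mathcal C$ use $d_{\mathrm{Enc}}$. As in the source, interpolated codes and labels are understood to lie in the domain of $\mathrm{Gen}$. The conditions are those of Kim et al. (2023).

- **(A1)** For each $c$, the maps $\mathrm{Enc}(\cdot,c)$ and $\mathrm{Gen}(\cdot,c)$ are mutually inverse.
- **(A2)** For each $c$, the code distribution $\mathrm{Enc}(\cdot,c)_\#\mu_c$ is absolutely continuous and compactly supported.
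- **(A3)** For observed labels $c,c'$, the map $T(\cdot,c,c')$ minimizes $\int d_{\mathrm{Enc}}^p((x,c),(S(x),c'))\,d\mu_c(x)$ among the maps $S$ with $S_\#\mu_c=\mu_{c'}$.

By (A1), $\Phi$ is a Borel bijection with a Borel inverse. Hence $d_{\mathrm{Enc}}$ is a separable metric with the usual Borel sets.

**Theorem 3 (Main theorem).** *Assume (A1)–(A3). For observed labels $c_0,c_1$ and $t\in[0,1]$, put $c_t=(1-t)c_0+tc_1$ and*
$$\gamma_t(x)=\Big(\mathrm{Gen}\big((1-t)\mathrm{Enc}(x,c_0)+t\,\mathrm{Enc}(T(x,c_0,c_1),c_1),\,c_t\big),\ c_t\Big).$$
*Then $w(t)=(\gamma_t)_\#\mu_{c_0}$ satisfies $w(0)=\mathbb P_{c_0}$, $w(1)=\mathbb P_{c_1}$, and*
$$W_p(w(s),w(t))=|t-s|\,W_p(\mathbb P_{c_0},\mathbb P_{c_1})\qquad\text{for all }s,t\in[0,1].$$

Thus the generated samples, paired with their labels, trace a constant-speed geodesic.

### 4.3 Approximating the Wasserstein Barycenter

Take $p=2$, observed labels $c_1,\dots,c_M$, and weights $\alpha_m\ge0$ summing to one. Let $X_1\sim\mu_{c_1}$, $X_m=T(X_1,c_1,c_m)$ and $\bar c=\sum_m\alpha_mc_m$. This is consistent for $m=1$, since (A3) makes $T(\cdot,c_1,c_1)$ the identity almost everywhere. Let $\tilde{\mathbb P}$ be the law of
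$$\Big(\mathrm{Gen}\big(\textstyle\sum_m\alpha_m\mathrm{Enc}(X_m,c_m),\bar c\big),\ \bar c\Big).$$
Define the barycenter objective and the excess of $\tilde{\mathbb P}$ by
$$F(\mathbb P)=\sum_m\alpha_mW_2^2(\mathbb P,\mathbb P_{c_m}),\qquad \Delta=F(\tilde{\mathbb P})-\inf_{\mathbb P\in\bigcup_c\mathcal P(\mathcal X\times\{c\})}F(\mathbb P).$$
The failure of the transport maps to compose is measured by
$$e_{mn}=\mathbb E\,d_{\mathrm{Enc}}^2\big((X_n,c_n),(T(X_m,c_m,c_n),c_n)\big),\qquad D=\sum_{m,n}\alpha_m\alpha_ne_{mn}.$$
One further condition is relevant.

- **(A4)** All observed labels have the same code distribution.

**Theorem 4.** *Under (A1)–(A3), $\Delta\le D$. If (A4) also holds, then $D=0$ and $\tilde{\mathbb P}$ is the unique barycenter.*

Section 4.3 of Kim et al. (2023) asserts $\Delta\le D/2$. The last step of that proof replaces a difference of squared distances by a squared distance, which loses a cross term. Section 5 shows that the asserted inequality is false. Their conclusion under (A4) is unaffected.

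### 4.4 Relationship with Other Proofs

The table compares the two routes from (A1)–(A3) to Theorem 3.

| Task | Standard route | Present route |
|---|---|---|
| Pass from maps to couplings | Equality of the Monge and Kantorovich values | One rearrangement $R$ |
| Extend a coupling to the endpoints | Gluing lemma | The same $R$ |
| Compare lengths | Triangle inequality for $W_p$ | Minkowski's inequality |
| Pass between codes and data | Isometry of Wasserstein spaces | A pointwise identity |

If the standard results are taken for granted, the usual deduction is already short, and our inequality (3) is its counterpart in $L^p$. The saving lies in the complete argument. Our whole proof is about as long as a proof of the first row alone, which it contains as the case $(s,t)=(0,1)$. It needs no disintegration, duality, weak compactness, or existence of an optimal coupling.

## 5. A Counterexample

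### 5.1 Setting

Take real numbers $x_1<\dots<x_N$ and $y_1<\dots<y_N$, and read subscripts modulo $N$. For small $\delta>0$, let $\lambda_m$ be uniform on the planar points $a_{m,1},\dots,a_{m,N}$, where
$$a_{1,i}=(0,\ i\delta^{-2}),\qquad a_{2,i}=(x_i,\ i\delta),\qquad a_{3,i}=(y_{i+1},\ i\delta^3),\qquad 1\le i\le N.\tag{1}$$
Transport from $\lambda_1$ sorts points by their second coordinate. Transport between $\lambda_2$ and $\lambda_3$ sorts them by their first. The two matchings differ by a cycle.

### 5.2 Results

For $x=(0,1,3)$, $y=(0,2,3)$ and $\alpha=(\frac14,\frac14,\frac12)$, the calculation in A.2.4 gives
$$\Delta\ge\tfrac23-O(\delta),\qquad D/2=\tfrac7{12}+O(\delta).$$
The violation survives smoothing, and longer cycles rule out every constant below one.

**Proposition 5.** *For every $\kappa<1$, there is an example satisfying (A1)–(A3), with $M=3$ and $\mathcal X$ a closed disc in the plane, for which $\Delta>\kappa D$.*

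## 6. Conclusion

One cell construction proves both principal results on the Wasserstein geodesic generator. Realized by a map, it gives the geodesic property directly from optimality among maps. Realized by a kernel, it gives the autoencoder representation. The barycenter bound holds once its constant is doubled, and no smaller constant suffices.

## Appendix A. Theoretical Results with Proofs

### A.1 Proof of Lemma 1

The numbers $\pi_{ij}=\pi(E_i\times E_j)$ have row sums $\mu(A_i)$ and column sums $\nu(B_j)$. This gives the first two claims.

Since $\sigma_i(B_j)=\pi_{ij}$, the pair $(f(\xi),g(\eta))$ falls in $E_i\times E_j$ with probability $\pi_{ij}$. On that set $d_{ij}\le d\le d_{ij}+2\varepsilon$, where $d_{ij}=\inf_{E_i\times E_j}d$. By Minkowski's inequality,
$$\big(\mathbb E\,d^p(f(\xi),g(\eta))\big)^{1/p}\le\Big(\sum_{i,j}\pi_{ij}d_{ij}^p\Big)^{1/p}+2\varepsilon\le\|d\|_{L^p(\pi)}+2\varepsilon.\qquad\blacksquare$$

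### A.2 Proofs of the Remaining Results

#### A.2.1 Proof of Theorem 2

For the inequality, integrate $W_p^p\le\int d^p\,d\pi_c$ over $c$. This works for any second marginal.

Given $\mathbb Q\in\mathcal Q$, the law of $(x,G_c(z))$ under $\mu_c(dx)\mathbb Q(dz|x,c)$ is an admissible $\pi_c$ for almost every $c$, with the same cost. Use the product coupling on the exceptional null set. Thus the first infimum is at most the second.

Conversely, fix $(\pi_c)$ and one partition of $\mathcal X$ into cells $E_i$ of diameter at most $\varepsilon$. For each $c$, apply Lemma 1 to $\mu_c,\nu_c,\pi_c$ with $f=\mathrm{id}$ and $g=G_c$, obtaining measures $\sigma_{c,i}$. Set
$$\mathbb Q(\cdot|x,c)=\sigma_{c,i}/\mu_c(E_i)\qquad(x\in E_i),$$
using $\nu_c$ when the denominator vanishes. The formula is Borel in $(x,c)$, and $\int\mathbb Q(\cdot|x,c)\,d\mu_c(x)=\sum_i\sigma_{c,i}=\nu_c$. Hence $\mathbb Q\in\mathcal Q$. Lemma 1 and Minkowski's inequality in $L^p(\mathbb P_C)$ give
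$$\Big(\iint d^p(x,G_c(z))\,d\mathbb Q\,d\mathbb P_{(X,C)}\Big)^{1/p}\le\Big(\iint d^p\,d\pi_c\,d\mathbb P_C\Big)^{1/p}+2\varepsilon .$$
Since $(\pi_c)$ and $\varepsilon$ are arbitrary, the two infima agree. $\blacksquare$

#### A.2.2 Proof of Theorem 3

Write $\mu=\mu_{c_0}$. For maps $f,g:\mathcal X\to\mathcal X\times\mathcal C$, put $\rho(f,g)=\|\Phi\circ f-\Phi\circ g\|_{L^p(\mu)}$. By (A1),
$$\gamma_0(x)=(x,c_0),\qquad\gamma_1(x)=(T(x,c_0,c_1),c_1),\qquad\Phi\circ\gamma_t=(1-t)\,\Phi\circ\gamma_0+t\,\Phi\circ\gamma_1 .$$
With (A3), the first two identities give the endpoints. Let $L=\rho(\gamma_0,\gamma_1)$, which is finite by (A2). The third identity gives
$$W_p(w(s),w(t))\le\rho(\gamma_s,\gamma_t)=(t-s)L\qquad(s\le t).\tag{2}$$

For the reverse inequality, fix $\pi\in\Pi(w(s),w(t))$ and $\varepsilon>0$. Apply Lemma 1 in $(\mathcal X\times\mathcal C,d_{\mathrm{Enc}})$ with $f=\gamma_s$, $g=\gamma_t$ and $\nu=\mu$.

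If $\mu(A_i)>0$, then by (A2) the first coordinate of $\mathrm{Enc}(\cdot,c_0)$ has a continuous distribution function under $\mu(\cdot|A_i)$. Inverse transform sampling therefore gives a Borel map on $A_i$ that carries $\mu|_{A_i}$ to $\sigma_i$, a measure of the same mass. Combine these into a map $R:\mathcal X\to\mathcal X$, taking the identity on null cells. Lemma 1, with $\xi\sim\mu$ and $\eta=R(\xi)$, gives
$$R_\#\mu=\mu,\qquad\rho(\gamma_s,\gamma_t\circ R)\le\|d_{\mathrm{Enc}}\|_{L^p(\pi)}+2\varepsilon .$$

Because $R$ preserves $\mu$, the map $T(R(\cdot),c_0,c_1)$ is a competitor in (A3). Hence
$$
\begin{aligned}
L&\le\rho(\gamma_0,\gamma_1\circ R)\\
&\le\rho(\gamma_0,\gamma_s)+\rho(\gamma_s,\gamma_t\circ R)+\rho(\gamma_t\circ R,\gamma_1\circ R)\\
&\le sL+\|d_{\mathrm{Enc}}\|_{L^p(\pi)}+2\varepsilon+(1-t)L .
\end{aligned}\tag{3}
$$
The second line is Minkowski's inequality, and the third uses (2) and the two properties of $R$. Letting $\varepsilon\to0$ and taking the infimum over $\pi$ gives $W_p(w(s),w(t))\ge(t-s)L$. So equality holds in (2), and the case $(s,t)=(0,1)$ identifies $L$ with $W_p(\mathbb P_{c_0},\mathbb P_{c_1})$. $\blacksquare$

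#### A.2.3 Proof of Theorem 4

Identify $\mathcal X\times\mathcal C$ with $\mathcal Z\times\mathcal C$ through $\Phi$, so that distances are Euclidean. Put
$$Y_m=\Phi(X_m,c_m),\qquad Y_{mn}=\Phi(T(X_m,c_m,c_n),c_n),\qquad \omega_{mn}=W_2^2(\mathbb P_{c_m},\mathbb P_{c_n}).$$
The last sentence of A.2.2 shows that $\mathbb E\|Y_m-Y_{mn}\|^2=\omega_{mn}$. We use the variance identity
$$\sum_m\alpha_m\|v-v_m\|^2=\Big\|v-\sum_m\alpha_mv_m\Big\|^2+\frac12\sum_{m,n}\alpha_m\alpha_n\|v_m-v_n\|^2.\tag{4}$$

Given couplings of any $\mathbb P$ with each $\mathbb P_{c_m}$, draw $V\sim\mathbb P$, and then draw each $V_m$ from the conditional law given $V$ under the $m$th coupling. Taking expectations in (4) and minimizing over the couplings gives $F(\mathbb P)\ge\frac12\sum\alpha_m\alpha_n\omega_{mn}$. Applying (4) to $v_m=Y_m$ and their weighted mean bounds $F(\tilde{\mathbb P})$ from above. Together,
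$$\Delta\le\frac12\sum_{m,n}\alpha_m\alpha_n\big(\mathbb E\|Y_m-Y_n\|^2-\omega_{mn}\big).\tag{5}$$

Fix $m,n$ and write $(U,V,U',V')=(Y_m,Y_n,Y_{nm},Y_{mn})$. Expanding squares,
$$
\begin{aligned}
\|U-V\|^2+\|U'-V'\|^2-\|U-V'\|^2-\|U'-V\|^2
&=2\langle U-U',V'-V\rangle\\
&\le\|U-U'\|^2+\|V-V'\|^2 .
\end{aligned}
$$
The pairs $(U,V')$ and $(U',V)$ each have expected cost $\omega_{mn}$. The pair $(U',V')$ couples the same two distributions, so its expected cost is at least $\omega_{mn}$. Therefore
$$\mathbb E\|Y_m-Y_n\|^2-\omega_{mn}\le e_{nm}+e_{mn},$$
and (5) gives $\Delta\le D$.

Under (A4), let $\lambda_*$ be the common code distribution. The map $x\mapsto\mathrm{Gen}(\mathrm{Enc}(x,c_m),c_n)$ is admissible and pays only the unavoidable cost $\|c_m-c_n\|^2$. Every optimal map therefore preserves the code almost surely. Thus $D=0$ and $\tilde{\mathbb P}=\lambda_*\otimes\delta_{\bar c}$. Finally,
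$$F(\lambda\otimes\delta_c)=W_2^2(\lambda,\lambda_*)+\sum_m\alpha_m\|c-c_m\|^2$$
is minimized exactly at $\lambda=\lambda_*$ and $c=\bar c$. $\blacksquare$

#### A.2.4 Proof of Proposition 5

Use the points (1), with the identity encoder and generator on a closed disc containing them. Let $\mathcal C$ be a triangle with vertices $c_1,c_2,c_3$. We compare only distributions with label $\bar c$, so label costs cancel.

Choose positive weights for which the numbers $v_i=\alpha_2x_i+\alpha_3y_{i+1}$ have the same strict order as the numbers $y_{i+1}$. This holds whenever $\alpha_2/\alpha_3$ is small enough. The averaged points are
$$\bar a_i=\sum_m\alpha_ma_{m,i}=(v_i,iH),\qquad H=\alpha_1\delta^{-2}+\alpha_2\delta+\alpha_3\delta^3 .$$

An optimal coupling maximizes the expected inner product. By Birkhoff's theorem, every coupling of two uniform $N$-point measures is a mixture of permutations. The strict rearrangement inequality then gives the following unique optimal couplings for small $\delta$.

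| Pair | Inner product | Optimal matching |
|---|---|---|
| $a_{1,i},\ a_{2,j}$ | $\delta^{-1}ij$ | $j=i$ |
| $a_{1,i},\ a_{3,j}$ | $\delta\,ij$ | $j=i$ |
| $a_{2,i},\ a_{3,j}$ | $x_iy_{j+1}+O(\delta^4)$ | $j=i-1$ |
| $\bar a_i,\ a_{1,j}$ | $H\delta^{-2}ij$ | $j=i$ |
| $\bar a_i,\ a_{2,j}$ | $\alpha_1\delta^{-1}ij+O(1)$ | $j=i$ |
| $\bar a_i,\ a_{3,j}$ | $v_iy_{j+1}+O(\delta)$ | $j=i$ |

By the first two rows, $\tilde{\mathbb P}$ is uniform on the points $(\bar a_i,\bar c)$. By the last three, $F(\tilde{\mathbb P})$ equals the label cost plus the mean weighted variance of the triples $(a_{1,i},a_{2,i},a_{3,i})$.

Let $\mathbb P'$ be obtained by averaging the triples $(a_{1,i},a_{2,i},a_{3,i-1})$ instead. Then $F(\mathbb P')$ is at most the label cost plus their mean weighted variance. Subtracting and using (4),
$$
\begin{aligned}
\Delta\ge F(\tilde{\mathbb P})-F(\mathbb P')
&\ge\frac{2\alpha_3}{N}\sum_i\langle\alpha_1a_{1,i}+\alpha_2a_{2,i},\ a_{3,i-1}-a_{3,i}\rangle\\
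&=\frac{2\alpha_2\alpha_3}{N}\sum_ix_i(y_i-y_{i+1})+O(\delta).
\end{aligned}
$$
By the first three rows, only $e_{23}$ and $e_{32}$ are nonzero, and
$$D=\frac{\alpha_2\alpha_3}{N}\sum_i\big[(x_{i+1}-x_i)^2+(y_{i+1}-y_i)^2\big]+O(\delta).$$
Consequently,
$$\liminf_{\delta\to0}\frac{F(\tilde{\mathbb P})-F(\mathbb P')}{D}\ge\frac{2\sum_ix_i(y_i-y_{i+1})}{\sum_i[(x_{i+1}-x_i)^2+(y_{i+1}-y_i)^2]}.\tag{6}$$

For the data in Section 5.2, $v=(1,\frac74,\frac34)$ is ordered like $(2,3,0)$, and the right side of (6) is $16/28>1/2$.

For general $\kappa$, take $N=2k+1$. Let $(x_i,y_i)$ move from $(0,0)$ to $(0,1)$ and then to $(1,1)$ in steps of length $1/k$. The right side of (6) equals $2/(2+2/k)$, which exceeds $\kappa$ for large $k$. It still does after a small perturbation that makes both sequences strictly increasing. Now choose the weights, and then $\delta$, so that
$$F(\tilde{\mathbb P})-F(\mathbb P')>\kappa D.\tag{7}$$

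It remains to secure (A2). Approximate each $\lambda_m$ weakly by measures with positive densities on the disc, and assign the uniform distribution to all other labels. An optimal quadratic transport map exists between compactly supported measures when the source is absolutely continuous (Brenier, 1991). With these maps, each approximation satisfies (A1)–(A3).

Pass to a subsequence along which the joint law of all the $Y_m$ and $Y_{mn}$ converges weakly. On a compact set, $W_2$ is continuous under weak convergence (Santambrogio, 2015, Chapter 5). The limiting pairs $(Y_1,Y_m)$ and $(Y_m,Y_{mn})$ are therefore optimal, and hence follow the unique discrete matchings above. So $D$, $F(\tilde{\mathbb P})$ and $F(\mathbb P')$, with $\mathbb P'$ held fixed, converge to their discrete values. The strict inequality (7) holds for all sufficiently late terms of the subsequence. $\blacksquare$

## References

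- M. Agueh and G. Carlier. Barycenters in the Wasserstein space. *SIAM J. Math. Anal.*, 43:904–924, 2011.
- L. Ambrosio. Lecture notes on optimal transport problems. In *Mathematical Aspects of Evolving Interfaces*. Springer, 2003.
- L. Ambrosio, N. Gigli, and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2005.
- O. Bousquet, S. Gelly, I. Tolstikhin, C.-J. Simon-Gabriel, and B. Schölkopf. From optimal transport to generative modeling: the VEGAN cookbook. arXiv:1705.07642, 2017.
- Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.*, 44:375–417, 1991.
- Y. Brenier and W. Gangbo. $L^p$ approximation of maps by diffeomorphisms. *Calc. Var. Partial Differential Equations*, 16:147–164, 2003.
- G. Carlier, V. Duval, G. Peyré, and B. Schmitzer. Convergence of entropic schemes for optimal transport and gradient flows. *SIAM J. Math. Anal.*, 49:1385–1418, 2017.
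- G. Cavagnari, G. Savaré, and G. E. Sodini. Extension of monotone operators and Lipschitz maps invariant for a group of isometries. arXiv:2305.04678, 2023.
- J. Chemseddine, P. Hagemann, G. Steidl, and C. Wald. Conditional Wasserstein distances with applications in Bayesian OT flow matching. *J. Mach. Learn. Res.*, 26, 2025.
- P. Clement and W. Desch. An elementary proof of the triangle inequality for the Wasserstein metric. *Proc. Amer. Math. Soc.*, 136:333–339, 2008.
- O. Kallenberg. *Foundations of Modern Probability*, 2nd edition. Springer, 2002.
- Y. Kim, K. Lee, Y. Choi, J.-H. Won, and M. C. Paik. Wasserstein geodesic generator for conditional distributions. arXiv:2308.10145, 2023.
- H. Lee, Y. Seong, S. Lee, and J.-H. Won. StrWAEs to invariant representations. *ICML*, 2024.
- R. J. McCann. A convexity principle for interacting gases. *Adv. Math.*, 128:153–179, 1997.
- Q. Mérigot, A. Delalande, and F. Chazal. Quantitative stability of optimal transport maps and linearization of the 2-Wasserstein space. *AISTATS*, 2020.
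- G. Peyré. Optimal transport for machine learners. arXiv:2505.06589, 2025.
- A. Pratelli. On the equality between Monge's infimum and Kantorovich's minimum in optimal mass transportation. *Ann. Inst. H. Poincaré Probab. Statist.*, 43:1–13, 2007.
- F. Santambrogio. *Optimal Transport for Applied Mathematicians*. Birkhäuser, 2015.
- I. Tolstikhin, O. Bousquet, S. Gelly, and B. Schölkopf. Wasserstein auto-encoders. *ICLR*, 2018.
- J. von Lindheim. Simple approximative algorithms for free-support Wasserstein barycenters. arXiv:2203.05267, 2022.
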